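# The Exact Steplength Limit of the Simple Sufficient Descent Method for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao, and Zhou suggested that their simple sufficient descent method can also solve systems of nonlinear equations. We determine how far this is true for a constant steplength $\alpha$ and $L$-Lipschitz systems with a Minty solution. In every dimension $n\ge4$, the residuals tend to zero for all such systems and all starting points if and only if $\alpha L\le h_*=0.4377\ldots$, an explicit algebraic number. For each larger steplength we construct a smooth system with a unique solution on which the method diverges geometrically from an open set of starting points. For monotone systems the method still converges when $\alpha L<1/2$, with last-iterate residual $O(k^{-1/2})$. Truncating one coefficient preserves sufficient descent and extends the range for Minty systems to $\alpha L<1$, which is sharp for $n\ge2$.

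## 1. Introduction

The subject of this paper is the system of nonlinear equations

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and has a *Minty solution*, that is, a point $x^*$ such that

$$F(x)^\top(x-x^*)\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

By continuity, such a point solves (1.1). Every zero of a monotone or pseudomonotone map satisfies (1.2). We write $g_k=F(x_k)$.

For $F=\nabla f$, Zhang, Xiao, and Zhou [1] introduced the simple sufficient descent (SSD) direction

$$d_0=-g_0,\qquad d_k=-g_k+H_kg_{k-1},\qquad H_k=I-\frac{g_kg_k^\top}{\|g_k\|^2}. \tag{1.3}$$

They proved $\liminf\|g_k\|=0$ under a line search on $f$, assuming a Lipschitz gradient and a bounded level set. They also suggested, without analysis, that the method can solve nonlinear systems without Jacobians. A general system has no objective function, so we study the iteration

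$$x_{k+1}=x_k+\alpha d_k \tag{1.4}$$

with constant $\alpha>0$. It costs one evaluation of $F$ per step.

The best-known method with this cost is Popov's optimistic method [2], which converges for monotone $F$ when $\alpha L<1/2$; see [3]. Plane rotations prevent its range from extending beyond $1/\sqrt3$; see [4, Theorem 10.4] for the reflected form, which is the same method on linear maps. Hyperplane projection methods, such as that of Solodov and Svaiter [5] and the Polyak-type extragradient method in [6], use at least two evaluations per step.

The closest earlier work is that of Li [7], who analysed a single-call Polyak-type method for monotone equations, with the trial point formed from the preceding residual. We show in Section 2 that (1.3)–(1.4) is a scheme of this kind in other variables. Li verifies a "delayed critical condition" by induction under a steplength bound, and remarks that the bound is not claimed to be necessary or tight. We claim no novelty for the projection scheme, and our Lemma 3.4 is an induction of the same type. Our contribution is the exact limit and what lies beyond it.

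Let $q\in(0,1)$ solve $(1-q^2)^3=2q^4$, so that $q^2=0.3611\ldots$, and put

$$h_*=\left(\frac1{q^2}+\frac1{(1-q^2)^2}\right)^{-1/2}=0.4377\ldots. \tag{1.5}$$

We prove the following.

1. Under (1.2), the SSD residuals tend to zero when $\alpha L\le h_*$. For every $\alpha L>h_*$ and $n\ge4$, the method can diverge from an open set, even when $F$ is $C^\infty$ and $F(x)^\top x\ge\mu\|x\|^2$ with $\mu>0$.
2. For monotone $F$, the method converges when $\alpha L<1/2$. Thus monotonicity and (1.2) give different steplength limits. In this range, no argument that keeps successive residuals at an acute angle can go beyond $h_*$ (Lemma 4.2).
3. A truncated direction works under (1.2) for all $\alpha L<1$, still with one evaluation per step. This range is sharp for $n\ge2$.

Section 2 rewrites the direction as a projection. Section 3 contains the convergence results, Section 4 the counterexample, and Section 5 some remarks. All norms are Euclidean, $t_+=\max\{t,0\}$, and we identify $\mathbb R^2$ with $\mathbb C$.

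## 2. The Search Direction

Set $g_{-1}=g_0$, $y_k=g_k-g_{k-1}$, and $c_k=g_k^\top g_{k-1}/\|g_k\|^2$. Then (1.3) reads

$$d_k=D(g_k,g_{k-1}):=g_{k-1}-(1+c_k)g_k=-g_k-H_ky_k. \tag{2.1}$$

The map $D$ is continuous wherever its first argument is nonzero, and it commutes with orthogonal maps and positive scalings. Orthogonality gives

$$\|d_k\|^2=\|g_k\|^2+\|H_ky_k\|^2\le\|g_k\|^2+\|g_{k-1}\|^2, \tag{2.2}$$

$$\|H_ky_k\|^2=\|y_k\|^2-(1-c_k)^2\|g_k\|^2. \tag{2.3}$$

We also consider the truncated direction

$$d_k=g_{k-1}-\bigl(1+(c_k)_+\bigr)g_k. \tag{2.4}$$

Both directions satisfy the sufficient descent condition $g_k^\top d_k\le-\|g_k\|^2$. In particular, $\|g_k\|\le\|d_k\|$.

Put $h=\alpha L$. Replacing $F$ by $\alpha F$ leaves the iterates unchanged. We therefore take $\alpha=1$ in the rest of this section and in all proofs.

Define $z_k=x_k+g_{k-1}$, so that $z_1=x_0$. For the direction (2.1),

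$$x_k=z_k-g_{k-1},\qquad z_{k+1}=z_k-c_kg_k=x_k+H_kg_{k-1}. \tag{2.5}$$

Thus $z_{k+1}$ is the projection of $z_k$ onto the hyperplane through $x_k$ with normal $g_k$. Since $g_k^\top(z_k-x_k)=c_k\|g_k\|^2$, expanding the square gives

$$\|z_{k+1}-x^*\|^2=\|z_k-x^*\|^2-\|z_{k+1}-z_k\|^2-2c_k\,g_k^\top(x_k-x^*). \tag{2.6}$$

For (2.4), we have $z_{k+1}=z_k-(c_k)_+g_k$, which is the usual half-space projection, and (2.6) holds with $(c_k)_+$ in place of $c_k$.

## 3. Global Convergence

*Algorithm 3.1* (SSD and SSD+).

*Step 1.* Choose $x_0$ and $\alpha>0$. Set $g_{-1}=F(x_0)$ and $k=0$.

*Step 2.* Compute $g_k=F(x_k)$. If $g_k=0$, stop.

*Step 3.* Compute $d_k$ from (2.1) for SSD, or from (2.4) for SSD+.

*Step 4.* Set $x_{k+1}=x_k+\alpha d_k$, increase $k$ by one, and return to Step 2.

In the convergence statements we suppose that the algorithm does not stop, since otherwise it has found a solution.

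*Assumption 3.2.* The map $F$ is $L$-Lipschitz on $\mathbb R^n$.

*Assumption 3.3.* Some $x^*$ satisfies (1.2). We put $R=\|x_0-x^*\|$.

**Lemma 3.4.** *Under Assumption 3.2, if $h\le h_*$, then SSD has $c_k\ge1/(1+q)$ for all $k$.*

*Proof.* Let $v_*=q/(1-q^2)$, so that $h_*^2(1+v_*^2)=q^2$. We show by induction that $\|H_kg_{k-1}\|\le v_*\|g_k\|$. This is clear for $k=0$, where $c_0=1$. If it holds at $k$, then (2.2) gives

$$\|g_{k+1}-g_k\|\le h\|d_k\|\le q\|g_k\|.$$

With $c=c_{k+1}$ and $v=\|H_{k+1}g_k\|/\|g_{k+1}\|$, this says $(c-1)^2+v^2\le q^2(c^2+v^2)$. Equivalently,

$$\left(c-\frac1{1-q^2}\right)^2+v^2\le v_*^2.$$

Hence $v\le v_*$ and $c\ge1/(1+q)$. □

**Theorem 3.5.** *Let Assumptions 3.2 and 3.3 hold. For SSD with $h\le h_*$, and for SSD+ with $h<1$, the iterates are bounded and*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{2R^2}{\alpha^2(1-h)^2}. \tag{3.1}$$

*If every zero of $F$ satisfies (1.2), then $x_k$ converges to a zero.*

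*Proof.* By Lemma 3.4, the two methods coincide when $h\le h_*$, so it suffices to treat SSD+. Put $s_k=\|z_{k+1}-z_k\|$ for $k\ge1$, and $s_0=\|g_0\|\le hR$. By (2.6), the distance $\|z_k-x^*\|$ is nonincreasing for $k\ge1$, and $\sum_{k\ge1}s_k^2\le R^2$.

Since $d_k=z_{k+1}-z_k-y_k$, we have $\|d_k\|\le s_k+h\|d_{k-1}\|$ for $k\ge1$. Minkowski's inequality, applied to partial sums, yields

$$\sum_{k\ge0}\|g_k\|^2\le\sum_{k\ge0}\|d_k\|^2\le(1-h)^{-2}\sum_{k\ge0}s_k^2. \tag{3.2}$$

This proves (3.1). It follows that $x_k-z_k\to0$, that both sequences are bounded, and that their cluster points are zeros. If a cluster point satisfies (1.2), the distance from $z_k$ to it is nonincreasing and hence tends to zero. □

For monotone maps, negative values of $c_k$ can occur but can be controlled. The potential below is the one used by Cai, Oikonomou, and Zheng [8] for the optimistic method. The additional difficulty is that the steps with $c_k<0$ may move away from the solution.

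**Theorem 3.6.** *Let $F$ be monotone and satisfy Assumptions 3.2 and 3.3. If $h<1/2$, then the SSD iterates converge to a zero, and*

$$\|g_k\|\le\frac{C_hR}{\alpha\sqrt{k+1}},$$

*where $C_h$ depends only on $h$.*

*Proof.* For $k\ge1$, define

$$r_k=F(z_k),\qquad E_k=\|r_k-g_{k-1}\|,\qquad W_k=\|r_k\|^2+E_k^2.$$

Then $W_1=\|g_0\|^2$, and (2.5) gives $E_{k+1}\le h\|H_ky_k\|$. Together with (2.2), this shows that

$$\tfrac12\|g_k\|^2\le W_{k+1}\le2\|g_k\|^2+3E_{k+1}^2\le2\|d_k\|^2. \tag{3.3}$$

Expanding squares, we obtain

$$W_{k+1}-W_k=2E_{k+1}^2-E_k^2-\|r_k-g_k\|^2+2g_k^\top(r_{k+1}-r_k).$$

We have $E_k^2+\|r_k-g_k\|^2\ge\|y_k\|^2/2$. With $\theta=1/2-2h^2>0$, equation (2.3) therefore gives

$$W_{k+1}-W_k\le-\theta\|y_k\|^2-2h^2(1-c_k)^2\|g_k\|^2+2g_k^\top(r_{k+1}-r_k).$$

*Case 1.* If $c_k\ge0$, the last term is nonpositive by monotonicity and (2.5).

*Case 2.* If $c_k<0$, the last term is at most $2h|c_k|\|g_k\|^2$. Lemma 3.4 forces $h>1/4$, and $(1-c_k)^2\ge4|c_k|$. Hence the last two terms have a nonpositive sum.

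In both cases,

$$W_{k+1}\le W_k-\theta\|y_k\|^2. \tag{3.4}$$

Let $s_k$ be as in the preceding proof, and let $J=\{k:c_k<0\}$. For $k\in J$, (2.2) and (2.3) show that both $\|d_k\|$ and $s_k$ are at most $\|y_k\|$. By (3.3) and (3.4),

$$W_{k+1}\le\frac{W_k}{1+\theta/2},\qquad s_k^2\le\frac{W_k}\theta\qquad(k\in J).$$

Since $W_k$ is nonincreasing, a geometric series bounds $S:=\sum_{k\in J}s_k$ by $C_h'R$.

The distance $\|z_k-x^*\|$ can increase only for $k\in J$, and then by at most $s_k$. It is therefore at most $R+S$, and its square increases by at most $2(R+S)s_k$ at such a step. Using (2.6) at the other steps, we get

$$\sum_{k\ge1}s_k^2\le R^2+2(R+S)S+S^2.$$

Now (3.2) gives $\sum\|d_k\|^2\le C_h''R^2$. By (3.3) and (3.4),

$$(k+1)\|g_k\|^2\le2\sum_{j=0}^kW_{j+1}\le4C_h''R^2.$$

Finally, the distance from $z_k$ to any zero is nonincreasing up to summable errors, so it converges. Taking this zero to be a cluster point completes the proof. □

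Rotations show that the range for SSD+ and the order $k^{-1/2}$ cannot be improved.

**Proposition 3.7.** *Let $n\ge2$. For both SSD and SSD+ the following hold.*

*(i) If $h\ge1$, there are a monotone linear $L$-Lipschitz map and a starting point for which $g_k\not\to0$.*

*(ii) If $h<1$, then for each $k$ there are such a map and a starting point, at distance $R>0$ from its zero set, for which $\min_{j\le k}\|g_j\|\ge LR/(4\sqrt{k+1})$.*

*Proof.* Take $F(x)=\mathrm i\omega x$ on $\mathbb C$, extended by zero, with $0<\omega\le h$ and $x_0\in\mathbb C\setminus\{0\}$. For SSD, put $t_j=\omega\operatorname{Im}(g_{j-1}/g_j)$. Then $t_0=0$ and

$$\frac{g_{j+1}}{g_j}=1-t_j-\mathrm i\omega,\qquad t_{j+1}=\frac{\omega^2}{(1-t_j)^2+\omega^2}\in(0,1].$$

Hence $c_j\ge0$ for all $j$, and the two methods coincide. Since $|g_{j+1}|\ge\omega|g_j|$, the choice $\omega=h$ proves (i).

If $\omega\le1/2$, induction gives $t_j\le2\omega^2$, so $|g_j|\ge\omega R(1-2\omega^2)^j$. The choice $\omega=h/(2\sqrt{k+1})$ proves (ii). □

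## 4. Divergence beyond the Threshold

This section proves the main result.

**Theorem 4.1.** *Let $n\ge4$ and $\alpha L>h_*$. There are $\mu>0$, an $L$-Lipschitz $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ satisfying*

$$F(x)^\top x\ge\mu\|x\|^2\qquad\text{for all }x,$$

*and an open ball such that, for every $x_0$ in this ball, the SSD sequences $\|x_k\|$ and $\|g_k\|$ tend to infinity at a geometric rate.*

We first produce one negative $c_k$ and then make it recur periodically. We use it to move the iterates in a direction that makes an acute angle with every residual. Finally, we bend this motion into an outward spiral.

Throughout the section, $\alpha=1$ and $h$ is a fixed number with $h_*<h<\min\{L,1\}$. A *trajectory* is a sequence of pairs $(x_k,g_k)$ with $g_k\ne0$ and $x_{k+1}-x_k=D(g_k,g_{k-1})$.

**Lemma 4.2.** *There is $\lambda\in\mathbb C$ with $|\lambda|<h$, $|\lambda|^2<1/5$, and $2/3<\operatorname{Re}(1/\lambda)<1$ that has the following property. The recurrence*

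$$g_{k+1}=g_k+\lambda D(g_k,g_{k-1})$$

*in $\mathbb C$, started with $g_0\ne0$ and any $g_{-1}$, never produces zero and has $c_k<0$ for infinitely many $k$.*

*Proof.* Write $1/\lambda=1-a-\mathrm ib$ with $0<a<1/3$ and $b>0$, and write $g_{k-1}=(c_k+\mathrm iv_k)g_k$. Then $g_{k+1}/g_k=\lambda(-a-\mathrm i(b-v_k))\ne0$, and

$$c_{k+1}=\frac{b(b-v_k)-a(1-a)}{a^2+(b-v_k)^2},\qquad v_{k+1}=v_k-\frac{P(v_k)}{a^2+(b-v_k)^2}, \tag{4.1}$$

where

$$P(v)=v(v-b)^2+(1-a+a^2)v-b.$$

First take

$$a=\frac{q^2}{1+q^2},\qquad b=\frac{1+q^4}{q(1-q^4)}.$$

Then $(1-a)^2+b^2=h_*^{-2}>5$. For $v_*=q/(1-q^2)$ we have

$$b-v_*=\frac1{q(1+q^2)},\qquad (b-v_*)^2+1-a+a^2=\frac{1+q^4}{q^2(1+q^2)},$$

so $P(v_*)=0$. Moreover,

$$v_*P'(v_*)-P(v_*)=b-2v_*^2(b-v_*)=0,$$

because the equation defining $q$ is equivalent to $(1+q^4)(1-q^2)=2q^2$. Thus $v_*$ is a double root of the monic cubic $P$. Since $P(b)=-a(1-a)b<0$, the third root exceeds $b$. Hence $P\le0$ on $(-\infty,b]$.

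Now increase $a$ slightly and keep $b$ fixed. The stated bounds on $\lambda$ hold, and $P(v)$ strictly decreases for each $v>0$. Since $P(v)<0$ for $v\le0$ in any case, we obtain $P<0$ on $(-\infty,b]$.

Suppose that $c_k\ge0$ for all large $k$. By (4.1), $v_k$ is then eventually less than $b$ and increasing. Its limit is a root of $P$ in $(-\infty,b]$, a contradiction. □

This recurrence is SSD for the strongly monotone map $x\mapsto\lambda x$. We next place it inside a trajectory in $\mathbb R^3$ that arrives along a ray and leaves in the third coordinate direction.

**Lemma 4.3.** *There are $\sigma>0$, a map $\Psi:\mathbb R^3\to\mathbb R^3$, and a trajectory $(x_k,g_k)_{k\in\mathbb Z}$ with $g_k=\Psi(x_k)$, such that:*

*(i) $\Psi$ has Lipschitz constant less than $h$, its third component equals $-\sigma$, and $\sup\|\Psi\|<0.6$;*

*(ii) $g_k=g_0$ for $k\le0$, and $g_k\to(0,0,-\sigma)$ as $k\to\infty$;*

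*(iii) $c_K<0$ for some $K\ge1$.*

*Proof.* Let $\pi$ be the projection of $\mathbb C$ onto the closed unit disc. For $0\le\sigma\le1/4$, define $\Psi(u,s)=(\lambda\pi(u),-\sigma)$ on $\mathbb C\times\mathbb R$. Run SSD from $(\varrho,0)$, where $\varrho>1$ will be large. By (2.2), every step has length less than $1$.

Let $u_k,\gamma_k,\zeta_k$ be the planar components of $x_k,g_k,z_k$. The method does not stop, even for $\sigma=0$. Indeed, in that case $u_{k+1}=0$ would imply $|u_k|<1$ and $\gamma_k+\lambda D(\gamma_k,\gamma_{k-1})=0$, contrary to Lemma 4.2.

*Step 1: the planar component converges.* Put $V_k=|\zeta_k|^2+|\gamma_k-\gamma_{k-1}|^2$. We claim that

$$V_{k+1}\le V_k-\tfrac3{10}|\gamma_k|^2\qquad(k\ge1). \tag{4.2}$$

We use $\zeta_{k+1}=\zeta_k-c_k\gamma_k$ and

$$|\gamma_{k+1}-\gamma_k|^2\le\tfrac15|\gamma_{k-1}-(1+c_k)\gamma_k|^2.$$

These prove (4.2) at once if $\gamma_k=0$. Otherwise, let

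$$\xi=\operatorname{Re}\frac{\gamma_{k-1}}{\gamma_k},\qquad m=\operatorname{Re}\frac{u_k}{\gamma_k}=\max\{1,|u_k|\}\operatorname{Re}\frac1\lambda>\frac23.$$

Dropping a nonpositive multiple of $(\operatorname{Im}(\gamma_{k-1}/\gamma_k))^2$, we obtain $V_{k+1}-V_k\le Q(c_k)|\gamma_k|^2$, where

$$Q(c)=c^2-2c(m+\xi)+\tfrac15(\xi-1-c)^2-(\xi-1)^2.$$

The function $Q$ is convex, and $c_k=(\xi|\gamma_k|^2+\sigma^2)/(|\gamma_k|^2+\sigma^2)$ lies between $\xi$ and $1$. It suffices to bound $Q$ at these two points. We have

$$Q(1)=-2m-\xi^2+\tfrac15(\xi-2)^2\le1-2m<-\tfrac13,$$

$$Q(\xi)=\tfrac15-2m\xi-\xi^2-(\xi-1)^2.$$

If $\xi\ge0$, then $Q(\xi)\le1/5-1/2$. If $\xi<0$, the vectors $u_k$ and $u_{k-1}$ make an obtuse angle, so $|u_k|<|u_k-u_{k-1}|<1$. Then $m<1$ and $Q(\xi)\le-4/5$. This proves (4.2), and hence $\gamma_k\to0$ and $u_k\to0$.

*Step 2: the trajectory extends backwards.* By (4.2), $|\zeta_k|^2\le V_1\le\varrho^2+1$ for $k\ge1$. We claim that $\operatorname{Re}u_k\le\varrho$ for all $k\ge0$ if $\varrho$ is large, uniformly in $\sigma$.

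Suppose that $\operatorname{Re}u_{k+1}>\varrho$. Since $u_{k+1}=\zeta_{k+1}-\gamma_k$, we have $\operatorname{Re}u_k>\varrho-1$ and $|u_k|\le\varrho+3$. For large $\varrho$, the number $\pi(u_k)$ is then close to $1$, so $\operatorname{Re}\gamma_k\ge\frac12\operatorname{Re}\lambda>0$. Consequently,

$$\operatorname{Re}u_{k+1}\le\varrho+\frac1{2\varrho}-\frac12\operatorname{Re}\lambda<\varrho,$$

a contradiction.

We may therefore change $\Psi$ on $\operatorname{Re}u>\varrho$ without affecting the iterates. There we replace $\pi(u)$ by

$$\pi\!\left(u-\lambda\,\frac{\operatorname{Re}u-\varrho}{\operatorname{Re}\lambda}\right).$$

The inner map is an affine projection onto the line $\operatorname{Re}u=\varrho$, and its Lipschitz constant does not depend on $\varrho$. On this line $\pi$ is $1/\varrho$-Lipschitz. For large $\varrho$, the new $\Psi$ is thus $|\lambda|$-Lipschitz on both closed half-spaces, and hence everywhere. It equals $g_0$ on the ray $x_0+tg_0$, $t\ge0$. We set $x_k=x_0-kg_0$ for $k<0$.

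*Step 3: a negative coefficient occurs.* Fix such a $\varrho$. For $\sigma=0$, the sequence $u_k$ eventually stays in the unit disc, so Lemma 4.2 gives $c_K<0$ for some $K\ge1$. By continuity, this persists for small $\sigma>0$. □

**Lemma 4.4.** *For $n\ge4$, there are a trajectory $(x_k,g_k)_{k\in\mathbb Z}$ in $\mathbb R^n$, an integer $N$, a unit vector $e$, and $\eta>0$ such that $g_{k+N}=g_k$, $g_{-1}=g_0$, and*

$$h\|x_j-x_i\|-\|g_j-g_i\|\ge\eta(j-i)\qquad(i<j), \tag{4.3}$$

$$e^\top g_k>0\quad\text{for all }k,\qquad e^\top(x_N-x_0)>0. \tag{4.4}$$

*Proof.* We begin with the trajectory of Lemma 4.3. A superscript $(3)$ denotes the third coordinate. Call an index $k$ *regular* if

$$\|y_k\|<h\sigma/4,\qquad\|y_{k+1}\|<h\sigma/4,\qquad g_k^{(3)}<-3\sigma/4.$$

By (2.1), a regular index satisfies

$$x_{k+1}^{(3)}-x_k^{(3)}>\sigma/2,\qquad\|y_{k+1}\|<h\bigl(x_{k+1}^{(3)}-x_k^{(3)}\bigr). \tag{4.5}$$

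Choose $M_0>K$ so that all indices with $|k|\ge M_0$ are regular. Then choose $M$ with

$$(M-M_0)\sigma/2\ge2M_0+2/h. \tag{4.6}$$

*Step 1: the points $x_k$, $k\le M$, may be taken distinct.* The points with $k\le1$ are distinct points of a line. Suppose that $x_{k+1}$, with $1\le k<M$, is the first repetition. Multiply $\Psi$ by $1+\epsilon\psi$, where $\psi$ is a bounded Lipschitz function equal to $1$ at $x_k$ and to $0$ at all earlier points.

This leaves the points up to $x_k$ fixed and moves $x_{k+1}$ by $-\epsilon g_k$. For small $\epsilon>0$ it removes the repetition. By continuity, it preserves the strict bounds on the norm and Lipschitz constant of $\Psi$, the inequality $c_K<0$, and regularity for $M_0\le|k|\le M+1$. It also keeps $\Psi^{(3)}<0$. Finitely many such changes suffice.

*Step 2: the residuals are made periodic.* Keep $g_{-M-1},\dots,g_{M+1}$. Continue along the segment from $g_{M+1}$ to $g_{N-M-1}:=g_0=g_{-M-1}$, with increments shorter than $h\sigma/4$ and with $N>2M+2$. Extend this sequence with period $N$, and recompute the positions from $x_{-M}$. All indices outside the blocks $pN+(-M_0,M_0)$, $p\in\mathbb Z$, are regular. All steps have length less than $1$.

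We claim that $\|g_j-g_i\|<h\|x_j-x_i\|$ for $i<j$.

*Case 1.* If $[i,j-1]$ meets no block, sum (4.5).

*Case 2.* If $[i,j]\subset pN+[-M,M]$ for some $p$, use periodicity, Step 1, and the Lipschitz bound on $\Psi$.

*Case 3.* Otherwise, whenever $[i,j-1]$ meets the $p$th block, it contains $pN+[-M,-M_0]$ or $pN+[M_0,M]$. These intervals are disjoint for different $p$. A block lowers the third coordinate by at most $2M_0$. Thus (4.5) and (4.6) give $x_j^{(3)}-x_i^{(3)}\ge2/h$, whereas $\|g_j-g_i\|<2$.

The claim implies $x_N\ne x_0$. Hence the left side of (4.3) grows linearly in $j-i$, uniformly in $i$. The pairs with bounded $j-i$ are finite in number modulo the period, so (4.3) holds for some $\eta>0$.

We record a consequence of (4.3) for any trajectory with periodic residuals.

**(S)** *There is $\epsilon_0>0$ such that any other trajectory whose residuals differ from $g_k$ by at most $\epsilon_0$ for $i-1\le k\le j$ satisfies (4.3) for this pair $(i,j)$, with $\eta/2$ in place of $\eta$.*

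Indeed, continuity of $D$ makes the change in every step uniformly small. The left side of (4.3) then changes by at most $\eta(j-i)/2$.

*Step 3: a fourth component is added.* Embed the trajectory in $\mathbb R^n$ and let $e$ be the fourth coordinate vector. Put $b_k=1$ for $k\not\equiv K\pmod N$. Since $c_K<0$, we can choose the remaining common value $b_K>0$ so large that

$$\sum_{k=0}^{N-1}c_kb_k<0.$$

Replace $g_k$ by $g_k'=g_k+\epsilon b_ke$, and recompute the positions $x_k'$ and the coefficients $c_k'$. Then $g'_{-1}=g'_0$ and $e^\top g_k'>0$. For small $\epsilon>0$, property (S) preserves (4.3) with a smaller $\eta$. By (2.5) and periodicity,

$$e^\top(x_N'-x_0')=-\epsilon\sum_{k=0}^{N-1}c_k'b_k,$$

which is positive for small $\epsilon$ because $c_k'\to c_k$. □

*Proof of Theorem 4.1.* Take the trajectory of Lemma 4.4, and put

$$w=x_N-x_0,\qquad\tau=e^\top w>0,\qquad B=\tau I+we^\top-ew^\top.$$

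Then $B$ is invertible and $Be=w$. For $t>0$, the matrix $\Lambda=\exp(tB)$ is $\exp(t\tau)$ times an orthogonal matrix. We shall take $t$ small.

*Step 1: an outward spiral.* Define $G_{k+pN}=\Lambda^pg_k$ for $-1\le k\le N-2$ and $p\ge0$. Thus $G_{-1}=G_0$. Set

$$X_0=(\Lambda-I)^{-1}\sum_{k=0}^{N-1}D(G_k,G_{k-1}),\qquad X_{k+1}=X_k+D(G_k,G_{k-1}).$$

We have $X_N=\Lambda X_0$. Since $D$ commutes with $\Lambda$,

$$X_{k+N}=\Lambda X_k,\qquad G_{k+N}=\Lambda G_k\qquad(k\ge0). \tag{4.7}$$

As $t\to0$, we have $G_k\to g_k$ and $tX_k\to B^{-1}w=e$ for $0\le k<N$.

Put $r=\eta/(8h)$, $\kappa=\frac12\min_k e^\top g_k>0$, and $C=2\max_k\|g_k\|$. For small $t$, these limits give

$$G_k^\top x\ge\kappa t\|x\|^2,\qquad\|G_k\|\le Ct(\|x\|-1)\qquad\text{whenever }\|x-X_k\|\le r. \tag{4.8}$$

This holds first for $0\le k<N$, and then for all $k\ge0$ by (4.7).

*Step 2: the Lipschitz inequalities.* We show that, for small $t$,

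$$h\|X_j-X_i\|-\|G_j-G_i\|\ge\eta/2\qquad(0\le i<j). \tag{4.9}$$

By (4.7), we may assume $i<N$. Write $j=k+pN$ with $0\le k<N$. Take $\epsilon_0$ from (S) for the trajectory of Lemma 4.4. Fix $\vartheta>0$ so that $\|\exp(t'B)g_l-g_l\|\le\epsilon_0$ for all $l$ and all $0\le t'\le2\vartheta$. Let $t\le\vartheta$.

*Case 1.* If $pt\le\vartheta$, then $\|G_l-g_l\|\le\epsilon_0$ for $-1\le l\le j$, and (S) gives (4.9).

*Case 2.* Suppose that $pt>\vartheta$. We have $\|X_j\|=\exp(pt\tau)\|X_k\|$, and $\|X_k\|/\|X_i\|\to1$ as $t\to0$. For small $t$, it follows that $\|X_i\|\le\exp(-\tau\vartheta/2)\|X_j\|$ and $\|X_j\|\ge1/(2t)$. By (4.8), the left side of (4.9) is at least

$$\bigl[h\bigl(1-\exp(-\tau\vartheta/2)\bigr)-2Ct\bigr]\|X_j\|.$$

This exceeds $\eta/2$ for small $t$, uniformly in $i$ and $j$.

*Step 3: extension to $\mathbb R^n$.* By (4.9), the closed balls $\mathcal B_k$ with centres $X_k$ and radius $r$ are disjoint, and the map equal to $G_k$ on $\mathcal B_k$ is $h$-Lipschitz. Kirszbraun's theorem [9] states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Let $F_1$ be such an extension.

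Let $F_2(x)$ be the projection of $F_1(x)$ onto the ball of radius $Ct(\|x\|-1)_+$ about the origin. Then $F_2$ is $(h+Ct)$-Lipschitz. For $x\ne0$, put $\hat x=x/\|x\|$ and

$$\Pi_x(p)=p+(\kappa t\|x\|-p^\top\hat x)_+\,\hat x,\qquad F_3(x)=\Pi_x(F_2(x)).$$

Set $F_3(0)=0$. Then $F_3(x)^\top x\ge\kappa t\|x\|^2$ everywhere, and $F_3(x)=\kappa tx$ on the unit ball. By (4.8), $F_3=G_k$ on $\mathcal B_k$.

Each $\Pi_x$ is a projection onto a half-space, so it is nonexpansive. Let $0<\|x\|\le\|x'\|$ and $p=F_2(x)$. We have

$$\|\hat x-\hat x'\|\le\frac{\|x-x'\|}{\|x\|},\qquad\|p\|\le Ct\|x\|,\qquad\kappa\le C.$$

The scalar coefficient in $\Pi_x(p)$ is therefore at most $2Ct\|x\|$, and it differs from the one in $\Pi_{x'}(p)$ by at most $2Ct\|x-x'\|$. Hence $\|\Pi_x(p)-\Pi_{x'}(p)\|\le4Ct\|x-x'\|$, and $F_3$ is $(h+5Ct)$-Lipschitz. Fix $t$ so small that all preceding estimates hold and $h+5Ct\le L$.

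Finally, let $F$ be the convolution of $F_3$ with an even smooth probability density supported in the ball of radius $\min\{r/2,\,1/2,\,\kappa t/(4L)\}$. The map $F$ is $C^\infty$ and $L$-Lipschitz. It equals $\kappa tx$ for $\|x\|\le1/2$, and $\|F-F_3\|\le\kappa t/4$ everywhere. Therefore

$$F(x)^\top x\ge\tfrac12\kappa t\|x\|^2\qquad\text{for all }x.$$

Moreover, $F=G_k$ within distance $r/2$ of $X_k$. If $\|x_0-X_0\|<r/2$, then $G_{-1}=G_0$ and induction show that SSD generates

$$x_k=X_k+(x_0-X_0),\qquad g_k=G_k.$$

By (4.7), both sequences grow geometrically. □

## 5. Concluding Remarks

For $L$-Lipschitz systems with a Minty solution in dimension at least four, Theorems 3.5 and 4.1 identify $h_*/L$ as the largest constant steplength for which the SSD residuals always tend to zero. Replacing $c_k$ by its positive part enlarges the admissible range to $\alpha<1/L$. This answers, for equations, the request in [1] for a modified direction that retains sufficient descent.

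The example does not conflict with the minimization theorem of [1], and for $\alpha L<1$ it cannot be a gradient. Indeed, if $F=\nabla f$, the descent lemma and (2.2) give

$$\alpha(1-\alpha L)\sum_{k\ge0}\|g_k\|^2\le f(x_0)-\inf f,$$

and (1.2) makes $x^*$ a minimizer of $f$.

We have not determined the limit for SSD on monotone maps. By Theorem 3.6 and Proposition 3.7, it lies between $1/(2L)$ and $1/L$ for $n\ge2$. We also leave open whether $h_*$ is the exact threshold under (1.2) in dimensions two and three.
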